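\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\keywords}[1]{\par\vspace{0.5em}\noindent\textbf{Keywords:} #1}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

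\begin{document}

\title{Learning Chaotic Maps from One Noisy Orbit without Uniform Hyperbolicity: Positive Lyapunov Exponents Give Polynomial Rates, Nonzero Ones Need Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of an unknown map from a single orbit observed in Gaussian noise of fixed variance. As an instance of errors-in-variables regression, this problem has logarithmic rates. We ask whether the Lyapunov exponents of the orbit are enough to guarantee a polynomial rate. They are when all of them are positive and the map satisfies a finiteness condition that holds for generic smooth maps. Critical points are allowed, the noise level is arbitrary, and the error along the orbit is controlled without any mixing assumption. The estimator solves one eigenvalue problem of polynomial size and uses no information about the map. For interval maps of Collet--Eckmann type, its rate is polynomial in the supremum norm. The proof writes a smoothing kernel as a product of weighted Koopman operators and bounds the product layer by layer. We then show that neither hypothesis can be dropped. There are smooth interval maps with a positive exponent, and smooth planar diffeomorphisms with one positive and one negative exponent, for which no estimator beats the rate $\exp(-(\log\log n)^{11})$.
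\keywords{Learning dynamical systems $\cdot$ Koopman-based methods $\cdot$ Kernel methods $\cdot$ Errors in variables $\cdot$ Lyapunov exponents $\cdot$ Lower bounds.}
\end{abstract}

\section{Introduction}\label{sec:intro}

A basic task in learning from time series is to recover a map $f$ from observations
\begin{equation}\label{eq:model}
Y_t=X_t+\sigma\xi_t,\qquad X_{t+1}=f(X_t),\qquad t=1,\dots,n,
\end{equation}
where the $\xi_t$ are independent standard Gaussian vectors. The noise corrupts the inputs of $f$ as well as its outputs. For independent inputs and a Lipschitz regression function, such noise limits every estimator to a negative power of $\log n$ \cite{fan}. In \eqref{eq:model}, however, a chaotic map magnifies fine details of $X_t$ and displays them in later observations. It is natural to ask whether a learner can use this to obtain a polynomial rate.

The survey \cite{survey} identifies deterministic dynamics with observational noise as the least developed of the settings it reviews, and notes that most methods are tested on the logistic family. That family shows where the difficulty lies. Its maps have a critical point, so they are neither uniformly hyperbolic nor expansive, and they stretch distances only on average. The standard measure of such stretching is the Lyapunov spectrum. Our question is therefore: \emph{do positive Lyapunov exponents, or even nonzero ones, make $f$ learnable at a polynomial rate?} To our knowledge, no such rate was known for a nonparametric class of maps of logistic type, and no obstruction was known for systems with nonzero exponents.

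Our argument resembles the operator method that Mohammadigohari, Di Fatta, Nicosia and Pardalos \cite{source}, following Hashimoto et al.\ \cite{hashimoto}, apply to deep networks. They express a composition as a product of Koopman operators and bound its norm one layer at a time. Each layer contributes an inverse-determinant factor, which is small when the layer expands. We view $k$ steps of \eqref{eq:model} as a network of depth $k$ and attach a polynomial weight to the Koopman operator of each layer. For example, let $f(y)=1-ay^2$, $x_t=f^t(x)$ and $y_t=f^t(y)$. Then
\[
\prod_{t<k}\frac{y_t+x_t}{2x_t}=\frac{y_k-x_k}{(f^k)'(x)\,(y-x)} .
\]
The left side has degree one in each state, so its averages can be estimated from noisy data at a cost $e^{O(k)}$. The right side is a smoothing kernel of bandwidth $1/|(f^k)'(x)|$. Depth $k\asymp\log n$ thus gives a polynomially small bandwidth. We show that an inequality of this kind holds for non-polynomial maps in any dimension, and that a suitable kernel can be found from the data.

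Our contributions are the following.
\begin{itemize}
\item \textbf{Polynomial Rates from Positive Exponents.} One estimator attains the rate $n^{-c/\log(2+\sigma)}$ in probability for every $C^{1+\alpha}$ map of finite type and every ergodic measure whose exponents are all positive (Theorem~\ref{thm:main}).
\item \textbf{Finite-Sample Bounds for Interval Maps.} For every initial condition, the error along the orbit is controlled by $1/|(f^k)'|$. For maps of Collet--Eckmann type, the expected uniform error is polynomially small (Theorem~\ref{thm:interval}).
\item \textbf{Necessity of the Hypotheses.} Polynomial rates can fail if finite type is dropped, or if positive exponents are replaced by nonzero exponents, even for $C^\infty$ maps with decaying correlations (Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:prelim} fixes notation and treats moment estimation. Section~\ref{sec:operator} bounds the layer operators, and Section~\ref{sec:upper} derives the rates. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} lists what remains open.

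\subsection{Related works}

\textbf{Dynamics with observational noise:} Lalley \cite{lalley} and Lalley and Nobel \cite{lalleynobel} denoise the orbits of expansive systems under small bounded noise by matching long windows. They also show that homoclinic pairs prevent recovery of the states under Gaussian noise. We use long windows too, but never estimate the states. Consistency of maximum likelihood is proved for certain parametrized families in \cite{mle}. Steinwart and Anghel \cite{steinwart} consistently learn the best forecaster from one noisy state, which in general differs from $f$. Nonparametric estimation for noisy dynamical systems is also considered in \cite{blanke}. For diffusions, frequent sampling allows the noise to be averaged out \cite{maillet}; this is unavailable at a fixed time step. The guarantees for Koopman operator regression in \cite{kostic,kachaiev} concern exactly observed states.\\[4pt]
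\noindent\textbf{Techniques:} Unbiased estimation of moments under Gaussian noise, and lower bounds by moment matching, are standard \cite{wuyang}. The eigenvalue problem in our estimator is a regularized version of the one behind Lasserre's upper bounds \cite{lasserre}, and the recovery of a graph from moments is studied in \cite{marx}. Our counterexamples use small oscillations along a homoclinic tangency, a device from entropy theory \cite{misiurewicz,downarowicz}. Their orbits are constructed in the spirit of the anti-integrable limit \cite{aubry}. The passage from a minimax bound to a single hard instance follows the pattern of \cite{antos}.

\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Key notations and definitions}

Let $Q=[-1,1]^d$ and let $|\cdot|$ be the Euclidean norm. The orbit in \eqref{eq:model} lies in a compact set $\mX\subset Q$ with $f(\mX)\subset\mX$, and is independent of the noise. The learner knows $\sigma\ge0$ and $Q$, but neither $f$ nor $\mX$. The Koopman operator of a map $F$ is $\mK_Fu=u\circ F$. We write $\|u\|_{BL}$ for the sum of the supremum norm and the Lipschitz constant of $u$. For a polynomial $p$, we write $[p]_1$ for the sum of the absolute values of its coefficients; this norm is submultiplicative. Positive constants $c,C$ may change from line to line and never depend on $n$ or $\sigma$.

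Let $\kappa_m(x)$ be the smallest singular value of $Df^m(x)$. For an ergodic invariant probability measure $\mu$, the smallest Lyapunov exponent is
\[
\chi_{\min}(\mu)=\lim_{m\to\infty}\frac1m\int\log\kappa_m\,d\mu\in[-\infty,\infty).
\]
We use Ruelle's inequality \cite{ruelle}: for a $C^1$ map and a compactly supported ergodic measure, the entropy is at most the sum of the positive Lyapunov exponents.

\subsection{A polynomial RKHS on windows}

For $n\ge4$, put
\[
N=\Big\lceil\frac{\log n}{8d}\Big\rceil,\qquad \tau=5(1+\sigma),\qquad \lambda=\tau^2n^{-1/4}.
\]
Note that $\log(2+\sigma)\le\log\tau\le3\log(2+\sigma)$. Let $\bX_t=(X_t,\dots,X_{t+N})$, define $\bY_t$ likewise, and let $\mu_n$ be the empirical measure of $X_1,\dots,X_{n-N}$. For $\by=(y_0,\dots,y_N)\in(\R^d)^{N+1}$, consider the feature vector
\[
\phi(\by)=\Big(\frac{\by^a}{\tau^{|a|}\sqrt{a!}}\Big)_{|a|\le N},
\]
indexed by multi-indices $a$. Its reproducing kernel Hilbert space (RKHS) $\mH$ consists of the polynomials of total degree at most $N$. It has dimension at most $2^{(d+1)N+d}\le Cn^{1/4}$. We identify $W\in\mH$ with its coefficient vector in the basis $\phi$, so that $\|W\|_\mH$ is a Euclidean norm.

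For a polynomial $h$ of degree at most two in $(y_0,y_1)$, define
\begin{align*}
\bM[h]&=\frac1{n-N}\sum_{t=1}^{n-N}(h\,\phi\phi^\top)(\bX_t),\\
\widehat\bM[h]&=\frac1{n-N}\sum_{t=1}^{n-N}\E_\zeta\,(h\,\phi\phi^\top)(\bY_t+\mathrm{i}\sigma\zeta),
\end{align*}
where $\zeta$ is an auxiliary standard Gaussian vector. The entries of $\widehat\bM[h]$ are real and are explicit combinations of Hermite polynomials of the data.

\begin{lemma}\label{lem:moments}
Let $\mE$ be the event that $\|\widehat\bM[h]-\bM[h]\|_{\mathrm{op}}\le\lambda[h]_1$ for all such $h$. For every orbit in $Q$, we have $\Prob(\mE)\ge1-Cn^{-1/3}$, where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
By linearity it suffices to treat the finitely many monomials $h$. Fix the orbit and let $U=\bY_t+\mathrm{i}\sigma\zeta$. The coordinates of $U-\bX_t$ are independent and rotation invariant in $\mathbb C$. Hence $\E P(U)=P(\bX_t)$ for every polynomial $P$, and $\widehat\bM[h]$ is unbiased.

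We have $|\phi(U)|^2\le e^{|U|^2/\tau^2}$ and $|h(U)|^2\le2\tau^4e^{|U|^2/\tau^2}$. Each coordinate of $U$ has squared modulus at most $2+2\sigma^2g_1^2+\sigma^2g_2^2$, with $g_1,g_2$ independent standard normals. Since $3/\tau^2\le1/(8\max\{1,\sigma^2\})$,
\[
\E\|(h\,\phi\phi^\top)(U)\|_F^2\le2\tau^4\big(\E\,e^{1/4+g_1^2/4+g_2^2/8}\big)^{d(N+1)}\le2\tau^4e^{d(N+1)}.
\]
Summands from disjoint windows are independent. Therefore
\[
\E\|\widehat\bM[h]-\bM[h]\|_F^2\le\frac{2N+1}{n-N}\,2\tau^4e^{d(N+1)}\le C\tau^4n^{-7/8}\log n,
\]
and Markov's inequality gives the claim.
\end{proof}

\section{Operator Representation framework for smoothing kernels}\label{sec:operator}

The first two assumptions below are in force in Sections~\ref{sec:operator} and~\ref{sec:upper}. The third is used only where stated.

\begin{assumption}\label{as:smooth}
The map $f:\R^d\to\R^d$ has a locally $\alpha$-H\"older derivative for some $\alpha\in(0,1]$. We fix $B\ge2$ with $\|Df\|\le B$ on $Q$.
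\end{assumption}

\begin{assumption}[Finite type]\label{as:finite}
There are $c_0>0$ and an integer $\nu\ge1$ such that, for each $v\in\mX$, some nonempty set $Z_v\subset\mX$ of at most $\nu$ points satisfies
\[
|f(y)-v|\ge c_0\dist(y,Z_v)^{\nu}\qquad\text{for all }y\in\mX.
\]
\end{assumption}

\begin{assumption}\label{as:mixing}
The state $X_1$ has an invariant law $\mu$, and there is $\gamma>0$ such that $\Var\big(\frac1n\sum_{t\le n}u(X_t)\big)\le C\|u\|_{BL}^2\,n^{-\gamma}$ for all $n$ and all Lipschitz $u$.
\end{assumption}

Assumption~\ref{as:finite} concerns a single application of $f$ and requires no expansion. It passes to every iterate $f^m$ with other constants: for $f^2$ use the set $\bigcup_{z\in Z_v}Z_z$, and continue inductively.

To see how mild it is, recall that a smooth map is \emph{finite} at $a$ if the components of $f-f(a)$ generate an ideal of finite codimension in the ring of smooth germs at $a$. A generic smooth map between spaces of equal dimension is finite everywhere \cite[Ch.~VII]{gg}. For $d=1$, finiteness at $a$ says that $a$ is not a \emph{flat} critical point, that is, some derivative of $f$ at $a$ is nonzero.

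\begin{prop}\label{prop:finite}
Assumption~\ref{as:finite} holds in each of the following cases.
\begin{enumerate}
\item[(i)] The set $\mX$ is a finite union of compact sets, on each of which $|f(y)-f(z)|\ge c|y-z|^{C}$. This includes local diffeomorphisms.
\item[(ii)] The map $f$ is $C^\infty$ and finite at every point of $\mX$.
\end{enumerate}
\end{prop}

\begin{proof}
In case (i), choose in each piece a minimizer $z$ of $|f-v|$. On that piece, $|f(y)-f(z)|\le2|f(y)-v|$.

In case (ii), fix $a\in\mX$. The Malgrange preparation theorem \cite[Ch.~IV]{gg} states that the smooth germs at $a$ form a finitely generated module over the germs $u\circ f$. By the Cayley--Hamilton theorem, each coordinate $y^{(i)}$ therefore satisfies $P_i(y^{(i)};f(y))=0$ near $a$, where $P_i(\cdot\,;v)$ is a monic polynomial whose coefficients are smooth in $v$. For $y$ near $a$ and $v$ near $f(a)$, this gives $|P_i(y^{(i)};v)|\le C|f(y)-v|$. So $y^{(i)}$ is within $C|f(y)-v|^{1/\deg P_i}$ of the real part of a root of $P_i(\cdot\,;v)$. These real parts form a grid of bounded size. For the remaining $v$, the quantity $|f(y)-v|$ is bounded below on a smaller neighbourhood of $a$.

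Cover $\mX$ by finitely many such neighbourhoods. Let $Z_v$ consist of one arbitrary point of $\mX$ and a nearest point of $\mX$ to each grid point. Passing to nearest points at most doubles the distances from any $y\in\mX$.
\end{proof}

For $x\in\mX$, we measure how well a bounded function $u$ is concentrated at $x$ by the seminorm
\[
\|u\|_x=\sup_{y\in\mX}|u(y)|\,|y-x| .
\]
Let $F=f^m$, and let $p_x$ be a polynomial such that
\begin{equation}\label{eq:layer}
p_x(x)=1,\qquad |p_x(y)|\,|y-x|\le J(x)\,|F(y)-F(x)|\quad\text{for all }y\in\mX .
\end{equation}
The weighted Koopman operator $\mT_xu=p_x\,\mK_Fu$ then satisfies $(\mT_xu)(x)=u(F(x))$ and $\|\mT_xu\|_x\le J(x)\|u\|_{F(x)}$. Composing $l$ layers gives
\begin{equation}\label{eq:product}
\bar w=\mT_x\mT_{F(x)}\cdots\mT_{F^{l-1}(x)}1,\qquad \bar w(x)=1,\qquad \|\bar w\|_x\le2\sqrt d\prod_{i<l}J(F^i(x)).
\end{equation}
The same bound applies when the layers use different iterates of $f$. This is our counterpart of the factorization in \cite{source}. The next two lemmas bound the factors.

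\begin{lemma}\label{lem:layer}
Fix $m\ge1$, and write $\kappa=\kappa_m$ and $\bar\kappa=\min\{\kappa,1/2\}$. There is a constant $A_m$ with the following property. For every $\kappa_0\in(0,1/2]$ there is $C$ such that each $x\in\mX$ with $\kappa(x)>0$ has a polynomial $p_x$ of degree at most $C$, with $[p_x]_1\le\bar\kappa(x)^{-C}$, that satisfies \eqref{eq:layer} with
\[
J(x)=\begin{cases}4/\kappa(x)&\text{if }\kappa(x)\ge\kappa_0,\\ \kappa(x)^{-A_m}&\text{if }\kappa(x)<\kappa_0.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $c_0,\nu,Z_v$ be as in Assumption~\ref{as:finite} for $F=f^m$. Choose $H\ge1$ such that $|F(y)-F(x)-DF(x)(y-x)|\le H|y-x|^{1+\alpha}$ on $Q$, and put $r=(\bar\kappa(x)/(2H))^{1/\alpha}$. Then
\begin{equation}\label{eq:near}
|F(y)-F(x)|\ge\tfrac12\kappa(x)|y-x|\qquad\text{if }|y-x|\le r.
\end{equation}
Let $Z=\{z\in Z_{F(x)}:|z-x|\ge r/2\}$ and
\[
b(y)=\prod_{z\in Z}\Big(\frac{|y-z|^2}{|x-z|^2}\Big)^{\nu}.
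\]
This polynomial has degree at most $2\nu^2$ and satisfies $b(x)=1$, $[b]_1\le(16d/r^2)^{\nu^2}$, and
\begin{equation}\label{eq:growth}
0\le b(y)\le(1+2|y-x|/r)^{2\nu^2}.
\end{equation}

Suppose that $y\in\mX$ and $|y-x|\ge r$, and let $z$ be a point of $Z_{F(x)}$ nearest to $y$. Either $z\in Z$, so that $b$ contains the factor $|y-z|^{2\nu}$, or $|y-z|\ge r/2$. In both cases
\[
b(y)\le Cr^{-2\nu^2-\nu}|y-z|^\nu\le Cc_0^{-1}r^{-2\nu^2-\nu}|F(y)-F(x)|.
\]
For $|y-x|\le r$ we use \eqref{eq:near} and \eqref{eq:growth} instead. Since $\bar\kappa\le1/2$, constants can be absorbed into a power of $\bar\kappa$. We obtain
\begin{equation}\label{eq:crude}
b(y)|y-x|\le\bar\kappa(x)^{-A_m}|F(y)-F(x)|\qquad\text{for all }y\in\mX,
\end{equation}
with $A_m$ independent of $x$ and $\kappa_0$. If $\kappa(x)<\kappa_0$, take $p_x=b$.

If $\kappa(x)\ge\kappa_0$, then $r\ge r_0:=(\kappa_0/(2H))^{1/\alpha}$. Take
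\[
p_x(y)=b(y)\Big(1-\frac{|y-x|^2}{4d}\Big)^S,
\]
where the integer $S$ is so large that
\[
e^{16d\nu^4/(Sr_0^2)}\le2\qquad\text{and}\qquad \kappa_0^{-A_m}e^{-Sr_0^2/(4d)}\le4B^{-m}.
\]
Write $s=|y-x|$. By \eqref{eq:growth} and the first condition, $0\le p_x(y)\le\exp(4\nu^2s/r_0-Ss^2/(4d))\le2$. For $s\le r$, inequality \eqref{eq:layer} now follows from \eqref{eq:near}. For $s\ge r$, it follows from \eqref{eq:crude}, the second condition, and $\kappa\le B^m$. The bounds on the degree and on $[p_x]_1$ hold because $S$ does not depend on $x$.
\end{proof}

For smooth interval maps there is almost no loss, even next to a critical point.

\begin{lemma}\label{lem:interval}
Let $\mX$ be a nondegenerate interval and let $f$ be $C^\infty$. For each $\varepsilon>0$ there is $C$ such that every $x\in\mX$ with $f'(x)\ne0$ has a polynomial $p_x$ of degree at most $C$, with $[p_x]_1\le C/|f'(x)|$, that satisfies \eqref{eq:layer} for $F=f$ and $J(x)=e^\varepsilon/|f'(x)|$.
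\end{lemma}

\begin{proof}
Let $g_x(y)=\int_0^1f'(x+t(y-x))\,dt$, so that $f(y)-f(x)=g_x(y)(y-x)$. Put $s=\nu|Z_{f(x)}|\le\nu^2$. The derivatives $g_x^{(s)}$ are Lipschitz uniformly in $x$. Given $\eta>0$, there is thus a polynomial $P$, of degree bounded independently of $x$, with $|P-g_x^{(s)}|\le\eta$ on $\mX$.

By Hermite interpolation, there is a polynomial $p$ with $p^{(s)}=P$ such that $p-g_x$ has a zero of multiplicity $\nu$ at each point of $Z_{f(x)}$. The interpolation error formula and Assumption~\ref{as:finite} give
\[
|p(y)-g_x(y)|\le\eta\prod_{z\in Z_{f(x)}}|y-z|^\nu\le C_1\eta\,|f(y)-f(x)|\le2C_1\eta\,|g_x(y)|,
\]
with $C_1$ independent of $x$ and $\eta$. Hence $p(x)=f'(x)$, and $|p|\le e^\varepsilon|g_x|$ on $\mX$ if $\eta$ is small. The coefficients of $p$ are bounded because its degree and its values on $\mX$ are bounded. Take $p_x=p/f'(x)$.
\end{proof}

\section{Estimation bounds via Lyapunov exponents}\label{sec:upper}

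\subsection{The estimator}

The kernel \eqref{eq:product} depends on $f$. The estimator therefore searches $\mH$ for the best concentrated weight. For $x\in Q$, put $h_x(\by)=|y_0-x|^2$ and $\bA_x=\widehat\bM[h_x]+5d\lambda\bI$. Choose, by a fixed measurable rule,
\begin{equation}\label{eq:estimator}
\widehat W\in\arg\max_{W\ne0}\frac{W^\top\widehat\bM[1]W}{W^\top\bA_xW},\qquad
\hat f_n(x)=\Pi_Q\bigg(\frac{\widehat W^\top\widehat\bM[y_1]\widehat W}{\widehat W^\top\widehat\bM[1]\widehat W}\bigg).
\end{equation}
Here $\Pi_Q$ is the projection onto $Q$, and $y_1$ is treated coordinate by coordinate. If $\bA_x$ is not positive definite, or if the maximum is not positive, set $\hat f_n(x)=0$. Evaluating $\hat f_n(x)$ requires one generalized eigenvalue problem of size $O(n^{1/4})$.

The error is controlled by the best bandwidth available in $\mH$, defined by
\[
\rho_n(x)^2=\min\big\{W^\top\bM[h_x]W+\lambda\|W\|_\mH^2\ :\ W^\top\bM[1]W=1\big\}.
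\]
By Minkowski's inequality, $\rho_n$ is $1$-Lipschitz.

\begin{prop}\label{prop:oracle}
On $\mE$, we have $|\hat f_n(x)-f(x)|\le CB\rho_n(x)$ for all $x\in\mX$, where $C$ depends only on $d$.
\end{prop}

\begin{proof}
Write $\rho=\rho_n(x)$. The error is at most $2\sqrt d$, so we may assume $18d\rho^2\le1$. Since $[h_x]_1\le4d$,
\[
\bM[h_x]+\lambda\bI\preceq\bA_x\preceq\bM[h_x]+9d\lambda\bI .
\]
The minimizer $W$ in the definition of $\rho$ has $W^\top\bA_xW\le9d\rho^2$ and $W^\top\widehat\bM[1]W\ge1-\rho^2\ge1/2$. Normalize $\widehat W$ so that $\widehat W^\top\widehat\bM[1]\widehat W=1$. Its optimality gives
\[
\widehat W^\top\bM[h_x]\widehat W+\lambda\|\widehat W\|_\mH^2\le18d\rho^2\le1,
\]
and hence $\widehat W^\top\bM[1]\widehat W\le2$. Along the orbit, $|X_{t+1}-f(x)|\le B|X_t-x|$. The Cauchy--Schwarz inequality therefore yields
\[
\big|\widehat W^\top\bM[y_1-f(x)]\widehat W\big|\le B\,(2\cdot18d\rho^2)^{1/2}.
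\]
Replacing $\bM$ by $\widehat\bM$ changes the left side by at most $2\sqrt d\,\lambda\|\widehat W\|_\mH^2\le C\rho$. Finally, $\Pi_Q$ does not increase the distance to $f(x)\in Q$.
\end{proof}

\begin{definition}
An \emph{$(L,k,\delta)$-localizer} at $x\in\mX$ is a polynomial $w=\prod_{t<k}p_t(y_t)$ with $\deg p_t\le L$ and $[w]_1\le e^{Lk}$, such that $\bar w=\prod_{t<k}\mK_f^tp_t$ satisfies $\bar w(x)=1$ and $\|\bar w\|_x\le\delta$.
\end{definition}

\begin{prop}\label{prop:localizer}
Fix an integer $L\ge1$ and numbers $\Gamma,\varepsilon>0$, and put $L'=2L+\log(2B)$. There is $c>0$ such that the following holds for $1\le k\le c\log n/\log\tau$. If $x\in\mX$ has an $(L,k,\delta)$-localizer and
\begin{equation}\label{eq:mass}
\mu_n\{y:|y-x|\le e^{-L'k}\}\ge e^{-\Gamma k},
\end{equation}
then $\rho_n(x)\le2e^{\varepsilon k}\delta+n^{-1/16}$.
\end{prop}

\begin{proof}
Let $q=\lceil\Gamma/(2\varepsilon)\rceil$ and $W=w^q$. For small $c$ we have $qLk\le N$, so $W\in\mH$, and
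\[
\|W\|_\mH\le e^{qLk}\big(\tau^{qL}\sqrt{(qL)!}\big)^k\le\tau^{Ck}.
\]
The Lipschitz constant of $\bar w$ on $\mX$ is at most $e^{Lk}L\sum_{t<k}B^t\le e^{L'k}/2$. Thus $\bar w\ge1/2$ on the ball in \eqref{eq:mass}, and
\[
S:=W^\top\bM[1]W=\int\bar w^{2q}\,d\mu_n\ge4^{-q}e^{-\Gamma k}.
\]
By H\"older's inequality,
\[
W^\top\bM[h_x]W\le\delta^2\int\bar w^{2q-2}\,d\mu_n\le\delta^2S^{1-1/q}.
\]
Using $W/\sqrt S$ in the definition of $\rho_n$, we get
\[
\rho_n(x)^2\le\delta^2S^{-1/q}+\lambda\|W\|_\mH^2/S\le4\delta^2e^{2\varepsilon k}+\tau^{Ck}n^{-1/4}.
\]
The last term is at most $n^{-1/8}$ for small $c$.
\end{proof}

\subsection{Upper bound for positive exponents}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:finite} hold. Let $X_1\sim\mu$, where $\mu$ is an ergodic invariant measure on $\mX$ with $\chi_{\min}(\mu)>0$. There is $c>0$, depending only on the system, such that the following hold for every $\sigma\ge0$, with $r_n=n^{-c/\log(2+\sigma)}$.
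\begin{enumerate}
\item[(i)] The fraction of times $t\le n$ with $|\hat f_n(X_t)-f(X_t)|>r_n$ tends to zero in probability.
\item[(ii)] If Assumption~\ref{as:mixing} also holds and $X\sim\mu$ is independent of the data, then
\[
\Prob\big(|\hat f_n(X)-f(X)|>r_n\big)\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\chi=\chi_{\min}(\mu)$, and choose $m$ with $\int\log\kappa_m\,d\mu>\frac34\chi m+\log4$. Since $\kappa_m\le B^m$, the function $\log\kappa_m$ is integrable. In particular, $Df$ is invertible along almost every orbit. The constant $A_m$ in Lemma~\ref{lem:layer} does not depend on $\kappa_0$. By dominated convergence, we can therefore fix $\kappa_0$ so that
\[
\int\log J\,d\mu\le-\tfrac34\chi m .
\]

We first construct localizers. Given $k$, put $l=\lfloor k/m\rfloor-1$. By Birkhoff's theorem for $f$, almost every $x$ satisfies, for all large $k$,
\[
\sum_{s=0}^{m-1}\sum_{i<l}\log J(f^{s+im}(x))=\sum_{t<lm}\log J(f^t(x))\le-\tfrac23\chi lm^2 .
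\]
So for some offset $s<m$ the inner sum is at most $-\frac23\chi lm$. Form the product \eqref{eq:product} from $s$ layers with $F=f$, followed by $l$ layers with $F=f^m$, all supplied by Lemma~\ref{lem:layer}. The first $s$ layers contribute factors bounded by a finite constant $C(x)$. The resulting polynomial $w$ satisfies
\[
\|\bar w\|_x\le C(x)e^{-2\chi lm/3},\qquad
\log[w]_1\le C(x)+C\sum_{t<k}\log\frac1{\bar\kappa(f^t(x))}.
\]
Apply Birkhoff's theorem to the last sum. We obtain an integer $L$, independent of $x$, and sets $G_k$ with $\mu(G_k)\to1$, such that each $x\in G_k$ has an $(L,k,e^{-\chi k/2})$-localizer.

Now use Proposition~\ref{prop:localizer} with $\Gamma=dL'+1$, $\varepsilon=\chi/4$ and $k=\lfloor c_1\log n/\log\tau\rfloor$, where $c_1$ is small. Together with Proposition~\ref{prop:oracle}, it shows that on $\mE$ every $x\in G_k$ satisfying \eqref{eq:mass} has
\[
|\hat f_n(x)-f(x)|\le C(e^{-\chi k/4}+n^{-1/16}).
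\]
This is at most $r_n$ for a small $c$ and all large $n$. It remains to check \eqref{eq:mass}. Put $r=e^{-L'k}$, and partition $Q$ into at most $Ce^{dL'k}$ cells of diameter at most $r/2$.

For (i), the cells of $\mu_n$-mass less than $e^{-\Gamma k}$ have total $\mu_n$-mass at most $Ce^{-k}$. Points in the other cells satisfy \eqref{eq:mass}. The expected fraction of times with $X_t\notin G_k$ is $1-\mu(G_k)\to0$. The last $N$ times are negligible, and $\Prob(\mE)\to1$.

For (ii), the cell containing $X$ has $\mu$-mass at least $2e^{-\Gamma k}$ with probability at least $1-Ce^{-k}$. Condition on such an $X$. Let $u$ take values in $[0,1]$, equal $1$ on that cell, vanish at distance at least $r/2$ from it, and have $\|u\|_{BL}\le3/r$. If \eqref{eq:mass} fails at $X$, then $\int u\,d\mu-\int u\,d\mu_n\ge e^{-\Gamma k}$. By Chebyshev's inequality, this has probability at most $Cn^{-\gamma}e^{2(L'+\Gamma)k}$, which tends to zero for small $c_1$.
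\end{proof}

\begin{remark}
By Ruelle's inequality and Proposition~\ref{prop:finite}, part (i) applies to every ergodic measure of positive entropy of every smooth interval map without flat critical points. No density, mixing rate, or condition on the critical orbits is needed. In dimension two, it applies to the expanding measures of Viana's maps of the annulus \cite{viana}, which have a critical curve.
\end{remark}

\subsection{Finite-sample bounds for interval maps}

\begin{theorem}\label{thm:interval}
Let $\mX\subset[-1,1]$ be a nondegenerate compact interval, and let $f:\mX\to\mX$ be $C^\infty$ without flat critical points.
\begin{enumerate}
\item[(i)] For each $\varepsilon>0$ there are $c,C$ such that, for every initial state, with probability at least $1-Cn^{-1/3}$,
\[
\int|\hat f_n-f|\,d\mu_n\le C\int\min\Big\{1,\frac{e^{\varepsilon k}}{|(f^k)'|}\Big\}\,d\mu_n+Ce^{-k}
\]
for all $1\le k\le c\log n/\log(2+\sigma)$.
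\item[(ii)] Suppose that Assumption~\ref{as:mixing} holds. Suppose also that, for some $A\ge1$, each interval $I\subset\mX$ with $0<|I|\le1/e$ satisfies $\mu(I)\ge|I|^A$, and $|f^k(I)|\ge1/A$ for some $k\le A\log(1/|I|)$. Then, for all $n\ge4$ and $\sigma\ge0$,
\[
\E\sup_{x\in\mX}|\hat f_n(x)-f(x)|\le Cn^{-c/\log(2+\sigma)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:interval} with $\varepsilon/2$, and then \eqref{eq:product}. For some $L$, every $x$ with $|(f^k)'(x)|\ge1$ has an $(L,k,2e^{\varepsilon k/2}/|(f^k)'(x)|)$-localizer. If $x$ also satisfies \eqref{eq:mass}, Proposition~\ref{prop:localizer} with $\varepsilon/2$ gives
\begin{equation}\label{eq:pointwise}
\rho_n(x)\le\frac{4e^{\varepsilon k}}{|(f^k)'(x)|}+n^{-1/16}.
\end{equation}

For (i), take $\Gamma=L'+1$. As in the previous proof, \eqref{eq:mass} fails on a set of $\mu_n$-mass at most $Ce^{-k}$. On that set, and wherever $|(f^k)'|<1$, bound the error by $2$. Elsewhere use \eqref{eq:pointwise} and Proposition~\ref{prop:oracle}, noting that $n^{-1/16}\le e^{-k}$ for small $c$.

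For (ii), take $\varepsilon=1/(2A)$ and $K=\lfloor c_1\log n/\log\tau\rfloor$. We may assume that $K$ exceeds any fixed constant, since the claim is otherwise trivial. We may also enlarge $L$ so that $e^{-L'}\le|\mX|$. For $1\le k\le K$, partition $\mX$ into intervals of length between $e^{-L'k}/4$ and $e^{-L'k}/2$. For a large constant $\Gamma$, each has $\mu$-mass at least $2e^{-\Gamma k}$. The Chebyshev argument above and a union bound show that \eqref{eq:mass} holds for all $x\in\mX$ and all $k\le K$, except with probability
\[
Cn^{-\gamma}e^{(3L'+2\Gamma)K}\le Cn^{-\gamma/2},
\]
provided $c_1$ is small.

Given $x\in\mX$, choose an interval $I\subset\mX$ of length $e^{-K/A}$ that contains it. By the hypothesis and the mean value theorem, there are $k\le K$ and $x'\in I$ with $|(f^k)'(x')|\ge e^{K/A}/A>1$. Then \eqref{eq:pointwise} yields
\[
\rho_n(x)\le\rho_n(x')+e^{-K/A}\le Ce^{-K/(2A)}+n^{-1/16}.
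\]
Proposition~\ref{prop:oracle} and Lemma~\ref{lem:moments} complete the proof.
\end{proof}

\begin{remark}
The hypotheses of (ii) follow from exponential shrinking of the components of preimages of small intervals, together with an exponentially mixing invariant density that is bounded below. These are known properties of topologically exact Collet--Eckmann maps; see \cite{rivera} and the references there.
\end{remark}

\section{Lower bounds beyond positive exponents and finite type}\label{sec:lower}

One might expect a negative exponent to be as useful as a positive one, because a contracting direction expands in backward time. The next theorem shows that it need not be. The same construction shows that Assumption~\ref{as:finite} is needed.

\begin{theorem}\label{thm:lower}
For each $d\in\{1,2\}$ there are $p>0$ and a family $(f_\theta,\mu_\theta)$ of $C^\infty$ maps of $\R^d$ and ergodic invariant measures supported in $Q$, all satisfying Assumption~\ref{as:mixing}, with the following properties.
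\begin{enumerate}
\item[(i)] If $d=1$, the Lyapunov exponent of $\mu_\theta$ is positive.
\item[(ii)] If $d=2$, then $f_\theta$ is a diffeomorphism, and hence of finite type, and the exponents of $\mu_\theta$ are $\chi$ and $-\chi$ for some $\chi>0$.
\item[(iii)] For every $\sigma>0$ and every sequence of estimators $\tilde f_n$, there is a single $\theta$ such that
\[
\limsup_{n\to\infty}\Prob_\theta\Big(|\tilde f_n(X)-f_\theta(X)|\ge e^{-(\log\log n)^{11}}\Big)\ge p,
\]
where $X_1\sim\mu_\theta$, and $X\sim\mu_\theta$ is independent of the data.
\end{enumerate}
\end{theorem}

The orbit will occasionally pass through one of many equally spaced tiny intervals. The index of that interval affects the entire orbit affinely, so Gaussian noise hides its parity. We then perturb the map by a function that reads this parity.

\subsection{The unperturbed system}

Let $j_0$ be a large constant. For $j\ge j_0$ and $0\le i\le2^j$, put
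\[
h_j=8^{-j},\qquad a_j=2^{-j^2},\qquad c_{j,i}=\tfrac12+2^{-j}+4ih_j .
\]
Fix smooth functions $\beta,\eta:\R\to[0,1]$. We take $\beta=1$ on $[-1,1]$ with support in $(-2,2)$, and $\eta=0$ on $(-\infty,1/4]$ with $\eta=1$ on $[1/3,\infty)$. The functions $\beta_{j,i}(x)=\beta((x-c_{j,i})/h_j)$ have disjoint supports. Define
\[
V(x)=x\,\eta(x)-\sum_{j,i}a_j(x-c_{j,i})\beta_{j,i}(x).
\]
Level $j$ of the sum has $C^r$ norm at most $C_ra_jh_j^{-r}$, which is summable in $j$. So $V$ is $C^\infty$, and each of its derivatives of positive order is bounded, uniformly in $j_0$. Set
\begin{align*}
g(x)&=16\,(x-V(x))&&\text{if }d=1,\\
g(x,y)&=\Big(\big(16+\tfrac1{16}\big)x-\big(16-\tfrac1{16}\big)V(x)-y,\ x\Big)&&\text{if }d=2.
\end{align*}
For $d=2$, this is a diffeomorphism of the plane with Jacobian determinant one.

We describe orbits by codes. A \emph{block of type $j$ and index $i$} consists of $j^3$ blanks, the symbol $(j,i)$, and $j^3$ more blanks. A \emph{code} $\omega=(\omega_t)_{t\in\Z}$ is a concatenation of blocks. A time at which $\omega_t$ is not blank is a \emph{visit}.

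\begin{lemma}\label{lem:orbit}
Each code determines a sequence $x_t\in[0,2/3]$ such that $X_t^0=x_t$ (if $d=1$) or $X_t^0=(x_t,x_{t-1})$ (if $d=2$) is an orbit of $g$. Moreover:
\begin{enumerate}
\item[(a)] $x_t<1/4$ at blank times, and $|x_t-c_{j,i}|\le h_j$ if $\omega_t=(j,i)$;
\item[(b)] for fixed times and types of the visits, $(x_t)$ is affine in each index;
\item[(c)] if two codes agree outside a set $\mathcal D\subset\Z$, then $|x_t-x_t'|\le2\cdot2^{-\dist(t,\mathcal D)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G(u)=16^{-u}\mathbf 1_{u\ge0}$ if $d=1$, and $G(u)=16^{-|u|}$ if $d=2$. For any bounded sequence $v$, the sequence $x_t=\sum_sG(s-t)v_s$ satisfies, respectively,
\[
x_{t+1}=16(x_t-v_t)\qquad\text{or}\qquad x_{t+1}+x_{t-1}=\big(16+\tfrac1{16}\big)x_t-\big(16-\tfrac1{16}\big)v_t .
\]
It therefore suffices to arrange $v_t=V(x_t)$. Put $v_t=0$ at blank times. If $\omega_t=(j,i)$, require
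\begin{equation}\label{eq:linear}
v_t=c_{j,i}+(a_j^{-1}-1)e_t,\qquad e_t=\sum_{s\ne t}G(s-t)v_s .
\end{equation}
Every other visit $s$ has $|s-t|>j^3$, and at such distances
\begin{equation}\label{eq:weak}
a_j^{-1}G(s-t)\le h_j4^{-|s-t|}.
\end{equation}
Thus \eqref{eq:linear} is a fixed-point equation in $\ell^\infty$ whose linear part has nonnegative entries and norm at most $h_{j_0}$. Its unique solution lies in $[0,3/5]^{\Z}$ and is linear in the centres $c_{j,i}$. This gives (b).

At a blank time, $x_t\le2\sum_{u\ge1}16^{-u}<1/4$, so $V(x_t)=0=v_t$. At a visit, $x_t=v_t+e_t=c_{j,i}+e_t/a_j$, and $0\le e_t/a_j\le h_j$ by \eqref{eq:weak}. Hence $V(x_t)=x_t-e_t=v_t$. This proves (a) and the orbit property.

For (c), let $\Delta_t=|v_t-v_t'|\le1$. For $t\notin\mathcal D$, equations \eqref{eq:linear} and \eqref{eq:weak} give $\Delta_t\le h_{j_0}\sum_{s\ne t}4^{-|s-t|}\Delta_s$. For any $R$, the finite number $S=\sup_t2^{\min\{R,\dist(t,\mathcal D)\}}\Delta_t$ therefore satisfies $S\le\max\{1,2h_{j_0}S\}$, so $S\le1$. Letting $R\to\infty$ gives $\Delta_t\le2^{-\dist(t,\mathcal D)}$. Summing against $G$ proves (c).
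\end{proof}

Now draw independent blocks as follows. The type $j\ge j_0$ has probability proportional to $j^{-8}$. Given $j$, the index is binomial with parameters $2^j$ and $1/2$. Let $\omega$ be the stationary version of their concatenation, and let $\mu_0$ be the law of $X_0^0$. Given the times and types of all visits, the indices are independent binomials.

\begin{lemma}\label{lem:measure}
The measure $\mu_0$ is ergodic and satisfies Assumption~\ref{as:mixing}. Its largest Lyapunov exponent is positive.
\end{lemma}

\begin{proof}
The block lengths $2j^3+1$ have greatest common divisor one and a finite second moment, so the stationary delay has finite mean. Two independent aperiodic renewal processes whose lifetimes and delays have finite means have a common renewal after a time of finite mean \cite[Ch.~II]{lindvall}. By coupling and Markov's inequality, $\omega$ is strongly mixing with coefficients $O(1/t)$. In particular, $\mu_0$ is ergodic.

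By Lemma~\ref{lem:orbit}(c), $u(X_s^0)$ is within $C\|u\|_{BL}2^{-t/3}$ of a function of the symbols at distance at most $t/3$ from $s$. Hence $|\mathrm{Cov}(u(X_0^0),u(X_t^0))|\le C\|u\|_{BL}^2/t$, and Assumption~\ref{as:mixing} holds with $\gamma=1/2$.

By Lemma~\ref{lem:orbit}(a), $\omega_t$ is a function of $X_t^0$. The entropy rate of $\omega$ is the entropy of one block divided by the mean block length, which is positive. So $\mu_0$ has positive entropy, and Ruelle's inequality applies.
\end{proof}

\subsection{Perturbations hidden by the noise}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The family.} Let $\pi$ denote the first coordinate, let $\mathbf e$ be the first basis vector, and put $P_j=\sum_i(-1)^i\beta_{j,i}$. Define
\[
s_j=e^{-j^{10}}\,(\eta\circ\pi)\sum_{u=1}^{j^9}3^{-u}\,\mK_g^u(P_j\circ\pi).
\]
By the chain rule, the derivatives of $g^u$ of orders $1$ to $r$ are bounded by $C_r^u$. After enlarging $C_r$, we get $\|s_j\|_{C^r}\le e^{-j^{10}}C_r^{j^9}8^{jr}$. This is summable for every $r$, and $\sum_j\|s_j\|_{C^1}\le1/4$ if $j_0$ is large. For each sequence $\theta=(\theta_j)_{j\ge j_0}$ of signs,
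\[
H_\theta=\mathrm{id}+\sum_j\theta_js_j\,\mathbf e
\]
is therefore a smooth bi-Lipschitz diffeomorphism of $\R^d$. Let $f_\theta=H_\theta\circ g\circ H_\theta^{-1}$, and let $\mu_\theta$ be the image of $\mu_0$ under $H_\theta$. The stationary orbit is $X_t=H_\theta(X_t^0)\in Q$. Conjugation preserves ergodicity, Assumption~\ref{as:mixing} and the exponents. Parts (i) and (ii) follow from Lemma~\ref{lem:measure} and, for $d=2$, from $\det Dg=1$.

\emph{Changing one sign barely changes the data.} Let $\theta'$ differ from $\theta$ only in coordinate $j$, and put $M=2^j$. By Lemma~\ref{lem:orbit}(a), $\eta(x_t)$ is the indicator of a visit. Likewise, $P_j(x_t)$ equals $(-1)^i$ if $\omega_t=(j,i)$, and is zero otherwise.

Condition on the times and types of all visits. The contribution of $\theta_js_j$ to $(X_1,\dots,X_n)$ is then $\sum_b\theta_j(-1)^{i_b}\mathbf w_b$. Here $b$ ranges over the visits of type $j$ at times in $[2,n+j^9]$, the $i_b$ are their indices, and the vectors $\mathbf w_b\in\R^{dn}$ are fixed. The contributions of the other $s_{j'}$ do not depend on these indices.

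We change $\theta_j$ to $-\theta_j$ in this sum one term at a time. At the step for the visit $b$, condition also on all indices except $i=i_b$. By Lemma~\ref{lem:orbit}(b), the means of the observations before and after this step have the form
\[
\mathbf z+i\,\mathbf u\pm(-1)^i\mathbf w_b,
\]
with fixed $\mathbf z,\mathbf u\in\R^{dn}$. Comparing $i=0$ with $i=M$ in Lemma~\ref{lem:orbit}(c) gives $|\mathbf u|\le C/M$. Let $\varphi$ be the density of the noise vector. Up to sign, the two densities of the observations differ by
\[
2^{-M}\sum_{i=0}^M\binom Mi(-1)^i\big[\varphi(\cdot-\mathbf z-i\mathbf u-\mathbf w_b)-\varphi(\cdot-\mathbf z-i\mathbf u+\mathbf w_b)\big].
\]
Each of the two alternating sums is a finite difference of order $M$ of a translate of $\varphi$, with step $\mathbf u$. Its $L^1$ norm is at most
\[
\|(\mathbf u\cdot\nabla)^M\varphi\|_{L^1}\le(|\mathbf u|/\sigma)^M\sqrt{M!}\le\big(C/(\sigma\sqrt M)\big)^M,
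\]
because the Hermite polynomial of degree $M$ has Gaussian $L^2$ norm $\sqrt{M!}$. For large $j$ this is at most $e^{-M}$. Summing over the steps and removing the conditioning, we find that the laws of $(Y_1,\dots,Y_n)$ satisfy
\begin{equation}\label{eq:tv}
\mathrm{TV}(\Prob_\theta,\Prob_{\theta'})\le(n+j^9)\,e^{-2^j}.
\end{equation}
From now on, let $j=\lceil\log_2(2\log n)\rceil$. The right side of \eqref{eq:tv} then tends to zero.

\emph{Changing one sign changes the map.} Generate the test point $X=H_\theta(X_0^0)$ from an independent code. Let $E_j$ be the event that this code has a visit at time $1$ and a visit of type $j$ at some time in $[2,j^9+1]$. Given a visit at time $1$, the expected wait for the next visit of type $j$ is $O(j^8)$, by Wald's identity. By Markov's inequality, $\Prob(E_j)\to2p$, where $2p>0$ is the probability of a visit at time $1$.

On $E_j$, time $0$ is blank, so $X=X_0^0$ for every $\theta$. In the sum defining $s_j(X_1^0)$, the first nonzero term is at least twice as large in absolute value as all later terms together. Hence
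\[
|f_\theta(X)-f_{\theta'}(X)|=2|s_j(X_1^0)|\ge e^{-j^{10}}3^{-j^9}\ge2\delta_n,\qquad \delta_n=e^{-(\log\log n)^{11}},
\]
for large $n$.

\emph{Conclusion.} Let $R_n(\theta)=\Prob_\theta(|\tilde f_n(X)-f_\theta(X)|\ge\delta_n)$. On $E_j$, no value $\tilde f_n(X)$ is at distance less than $\delta_n$ from both $f_\theta(X)$ and $f_{\theta'}(X)$. Therefore
\[
R_n(\theta)+R_n(\theta')\ge\Prob(E_j)\big(1-\mathrm{TV}(\Prob_\theta,\Prob_{\theta'})\big).
\]
Averaging over independent uniform signs gives $\liminf_n\int R_n(\theta)\,d\theta\ge p$. Since $R_n\le1$, the reverse Fatou lemma gives $\int\limsup_nR_n(\theta)\,d\theta\ge p$. Some $\theta$ thus satisfies (iii).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A layer-wise bound on a product of Koopman operators converts average expansion into statistical resolution. For maps of finite type, positive Lyapunov exponents give a polynomial rate under Gaussian noise of any known level, without uniform hyperbolicity. Nonzero exponents give no such guarantee, even for smooth diffeomorphisms of the plane.

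Several questions remain. We have not identified the best exponent $c$, and the value that our proof provides may be very small. Theorem~\ref{thm:main} is a statement in probability; we bound the expected error only under the hypotheses of Theorem~\ref{thm:interval}(ii). The case $\chi_{\min}=0$ is not decided here. Finally, Theorem~\ref{thm:lower} uses specially constructed measures, and it leaves open whether the physical measures of H\'enon-like attractors admit polynomial rates.

\end{document}
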